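# Implicit Bias of RMSProp and Adam with a Constant Step-Size

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, Adam without a stability constant is known to maximize the $\ell_\infty$ margin when its step-size decays to zero. We analyze a constant step-size $\eta$. For the exponential loss, we prove that the normalized margin of deterministic RMSProp and Adam eventually stays within $O(\min\{\eta,1-\beta_2\})$ of the maximum. This holds whenever that quantity is small and $\eta$ is at most of order $\sqrt{1-\beta_2}$. We also determine the linear rate of the loss, including its leading constant. Both orders are optimal in the worst case over the data and the initial state of the optimizer. For every constant step-size, Adam can miss the maximum margin by $\Omega(\min\{\eta,1-\beta_2\})$, and for step-sizes beyond order $\sqrt{1-\beta_2}$ it can misclassify every point.

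## 1 Introduction

A growing literature studies the *implicit bias* of optimizers, that is, which classifier a method selects when many fit the data. Soudry et al. (2018) proved that gradient descent on separable data selects the $\ell_2$ max-margin direction. They observed that Adam (Kingma & Ba, 2015) does not, and asked for the bias of adaptive methods.

Two answers are known for full-batch Adam on linear models. A positive stability constant eventually dominates the preconditioner and restores the $\ell_2$ bias (Wang et al., 2022). Without that constant, Adam maximizes the $\ell_\infty$ margin if the step-size tends to zero (Zhang et al., 2024). Vanishing steps let the moving averages catch up with the gradient, so that Adam can be treated as sign descent.

To our knowledge, the case of a constant step-size and no stability constant has remained open (see App. A). There the loss decays geometrically, the averages never catch up, and coordinates can oscillate forever.

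Our starting point is the work of Vaswani, Sun & Babanezhad (2026), who study the loss but not the classifier. They observe that when the curvature is bounded by the function value, the loss is *multiplicatively Lipschitz*. Since Adam's steps are bounded, its lag behind the current gradient can then be measured relative to the current loss, however small that loss is.

The normalized margin is the ratio of two rates: the decay rate of the loss and the growth rate of the iterates. We develop their idea until it gives both rates with the correct leading constants. We make three contributions.

**Contribution 1:** In Sec. 4, we identify an *effective step-size* $\bar\eta\asymp\min\{\eta,(1-\beta_2)/\gamma\}$, where $\gamma$ is the maximum $\ell_\infty$ margin. We prove that RMSProp and Adam reach margin $\gamma-O(\bar\eta)$. The constants do not degrade as $\beta_2\to1$.

**Contribution 2:** The same theorem shows that $\|\theta_t\|_\infty\approx\bar\eta t$ and that the loss decays with exponent $\gamma\bar\eta$, both up to a relative error $O(\bar\eta)$.

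**Contribution 3:** In Sec. 5, we construct exact trajectories of Adam showing that neither the margin gap nor the range of step-sizes can be improved.

## 2 Problem Formulation

Given points $x_i\in\mathbb R^D$ with labels $y_i\in\{-1,1\}$, let $z_i:=y_ix_i$. Define the loss, the normalized margin and its maximum by
$$f(\theta):=\frac1n\sum_{i=1}^n e^{-\langle z_i,\theta\rangle},\qquad \Gamma(\theta):=\frac{\min_i\langle z_i,\theta\rangle}{\|\theta\|_\infty},\qquad \gamma:=\max_{\theta\ne0}\Gamma(\theta).$$

**Assumption 1.** The data is separable, i.e. $\gamma>0$.

To measure the scale of the data, fix $h\in\mathbb R^D_{>0}$ with $\sum_j z_{i,j}^2/h_j\le1$ for all $i$, and let $H:=\sum_jh_j$. The choice $h_j=\max_i\|z_i\|_2^2$ is always valid. Write $\|u\|_h^2:=\sum_jh_ju_j^2$, with dual norm $\|g\|_*^2:=\sum_jg_j^2/h_j$. Then
$$\|z_i\|_*\le1,\qquad \|u\|_h\le\sqrt H\|u\|_\infty,\qquad \|g\|_1\le\sqrt H\|g\|_*,\qquad \gamma^2\le H.$$

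Let $f_t:=f(\theta_t)$, $g_t:=\nabla f(\theta_t)$ and $\kappa:=1-\beta_2$. Following Vaswani et al. (2026), we omit bias correction. With coordinate-wise operations, the update for $t\ge1$ is
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+\kappa g_t^2,\qquad \theta_{t+1}=\theta_t-\eta\frac{m_t}{\sqrt{v_t}}.\tag{1}$$
RMSProp is the case $\beta_1=0$.

**Assumption 2.** $\beta_2\in[2/3,1)$ and $0\le\beta_1\le\lambda\beta_2$ for some $\lambda\in[0,1)$.

**Assumption 3.** In every coordinate, $\kappa m_0^2\le(1-\beta_1)v_0$ and $v_1>0$. The point $\theta_1$ is arbitrary.

The defaults $(\beta_1,\beta_2)=(0.9,0.999)$ satisfy Assn. 2 with $\lambda=0.91$. The usual initialization $m_0=v_0=0$ satisfies Assn. 3 whenever the first step is defined.

Throughout, $c$ and $C$ are positive constants that depend only on $\lambda$. The value of $C$ may change between lines.

## 3 Properties of the Exponential Loss

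The analysis rests on four inequalities, proved in App. B.

**Proposition 1.** Under Assn. 1, for all $\theta,\theta'$ and $\Delta:=\|\theta'-\theta\|_h$,
$$\|\nabla f(\theta)\|_1\ge\gamma f(\theta),\tag{2}$$
$$f(\theta')\le e^{\Delta}f(\theta),\tag{3}$$
$$\|\nabla f(\theta')-\nabla f(\theta)\|_*\le2\Delta f(\theta)\quad\text{if }\Delta\le1,\tag{4}$$
$$f(\theta')\le f(\theta)+\langle\nabla f(\theta'),\theta'-\theta\rangle-\frac{\|\nabla f(\theta')-\nabla f(\theta)\|_*^2}{4\max\{f(\theta),f(\theta')\}}.\tag{5}$$

Eqs. (2)–(4) are the gradient domination and Lipschitz bounds of Vaswani et al. (2026), with the latter stated in the norm $\|\cdot\|_h$. This norm separates over coordinates, so each coordinate can be charged for its average step instead of its largest one. Eq. (5) is a form of co-coercivity in which the loss replaces the smoothness constant.

## 4 Implicit Bias of RMSProp & Adam

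Let $r_{\max}:=\frac12\ln(1/\beta_2)$, which is at most $\kappa$ under Assn. 2. For $\rho\le r_{\max}$, define
$$s(\rho):=\sqrt{\frac{1-\beta_2e^{2\rho}}{\kappa}}.$$
This is the limit of $|g_t|/\sqrt{v_t}$ for a gradient proportional to $e^{-\rho t}$. We have $s(0)=1$ and $s(r_{\max})=0$. Differentiating $s^2$ gives
$$0\le s(\rho)^2-s(\rho')^2\le\frac{2(\rho'-\rho)}{\kappa}\qquad\text{for }\rho\le\rho'\le r_{\max}.\tag{6}$$
Comparing with $s(0)$, every $\rho\in[0,r_{\max}]$ satisfies
$$s(\rho)\ge\tfrac12\quad\text{or}\quad\rho\ge\tfrac38\kappa.\tag{7}$$

Let $r\in(0,r_{\max})$ be the unique solution of $r=\gamma\eta\,s(r)$. The **effective step-size** is $\bar\eta:=\eta\,s(r)=r/\gamma$. By (7),
$$\tfrac38\min\{\eta,\kappa/\gamma\}\le\bar\eta\le\min\{\eta,\kappa/\gamma\}.$$

**Theorem 1.** Under Assns. 1–3, suppose that $\eta^2H\le c\,\kappa$ and $\varepsilon:=H\bar\eta/\gamma\le c$. Then, for all sufficiently large $t$:

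- The margin satisfies $\Gamma(\theta_t)\ge\gamma-CH\bar\eta$.
- Both $\dfrac{\|\theta_t\|_\infty}{\bar\eta\,t}$ and $\dfrac{\ln(1/f_t)}{\gamma\bar\eta\,t}$ lie in $[1-C\varepsilon,\,1+C\varepsilon]$.

The theorem covers two regimes. For $\eta\ll\kappa/\gamma$, the second moment tracks the gradient and $\bar\eta\approx\eta$. For $\eta\gg\kappa/\gamma$, old gradients dominate $v_t$, and the iterates move far more slowly than those of sign descent. The $\ell_\infty$ bias nevertheless survives, with an error controlled by $1-\beta_2$. Up to constants, the condition $\varepsilon\le c$ only says that the margin bound is positive.

**Proof Sketch:** Let $V_t:=\sum_j\sqrt{v_{t,j}}$. Vaswani et al. (2026) bound $V_t$ by a multiple of the current gradient norm. That step loses a constant factor and requires the loss to change slowly over $1/\kappa$ iterations. We instead keep $V_t$ in a potential,
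$$E_t:=f_{t+1}+\eta\mu V_t,\qquad\mu:=\beta_2e^{2r}/\kappa.$$
A scalar inequality (Lemma 2) gives $E_t\le e^{-r}E_{t-1}+e_tf_t$. By the multiplicative Lipschitz property, the error $e_t$ is quadratic in the recent steps, including the part due to momentum (Lemma 3).

Conversely, if $E_t$ decays at rate $\rho$, then every coordinate has root-mean-square step at most about $\eta s(\rho)$ (Lemma 1). This bounds the average of $e_t$ and forces $\rho\approx r$. Since $s$ is steep near $r_{\max}$, this last step needs $f_t$ to be only a small fraction of $E_{t-1}$ in the second regime. Lemma 4 proves this by ruling out loss spikes. The margin is then about $r/(\eta s(r))=\gamma$. The full proof is in App. C. ∎

### 4.1 Implications

*Implication 1:* The max-margin classifiers form the polyhedron $\{w:\|w\|_\infty\le1,\ \langle z_i,w\rangle\ge\gamma\ \forall i\}$. The distance to a non-empty polyhedron is at most a constant times the largest constraint violation (Hoffman, 1952). Hence $\theta_t/\|\theta_t\|_\infty$ eventually stays within $O(\bar\eta)$ of this set, with a data-dependent constant.

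*Implication 2:* For fixed data and $\beta_1$, the step-sizes allowed by Vaswani et al. (2026) scale as $\kappa^{3/2}$. For small $\kappa$, Thm. 1 gives linear convergence up to $\eta\asymp\kappa^{1/2}$. It also shows that the rate saturates. Once $\eta\gg\kappa/\gamma$, the exponent is approximately $\frac12\ln(1/\beta_2)$, regardless of the margin and the step-size.

*Implication 3:* Take $\beta_1=0$, $v_0=0$ and $\eta=\eta'\sqrt\kappa$ with a fixed $\eta'\le\sqrt{c/H}$. The step becomes $\eta'g_t/(\sum_{k\le t}\beta_2^{t-k}g_k^2)^{1/2}$. At $\beta_2=1$ this is AdaGrad, whose limit direction depends on the initialization (Gunasekar et al., 2018; Qian & Qian, 2019). For $\beta_2$ slightly below 1, the margin gap is $O(H\kappa/\gamma)$ from every initialization. An arbitrarily small amount of forgetting therefore produces the $\ell_\infty$ bias.

## 5 Limitations of Constant Step-Sizes

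We first show that the gap in Thm. 1 has the right order, in both regimes.

**Theorem 2.** For every $\eta>0$ and all $\beta_1,\beta_2$ satisfying Assn. 2, there are two points in $\mathbb R^3$ with $\gamma\in[1,2]$ and $H=12$, and an initial state satisfying Assn. 3, such that $\theta_t/\|\theta_t\|_\infty$ converges and
$$\lim_{t\to\infty}\Gamma(\theta_t)\le\gamma-\frac{1-\lambda}{120}\min\{\eta,1-\beta_2\}.$$

In this example, two coordinates receive a gradient only on alternate iterations, which slows them by a constant factor. Next, we show that the condition $\eta=O(\sqrt\kappa)$ is necessary.

**Theorem 3.** Let $z_1=(3,-1,-1)$, $z_2=(-1,3,-1)$ and $z_3=(-1,-1,3)$, so that $\gamma=1$ and we may take $H=33$. There is an absolute constant $L_0$ with the following property. If Assn. 2 holds and $\eta(1-\beta_1)\ge L_0\sqrt{1-\beta_2}$, then some initial state satisfying Assn. 3 gives $f_t\to\infty$ and $\Gamma(\theta_t)\to-1$.

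Both proofs are in App. D. The initial moments in these theorems are those generated by an infinitely long past on the same loss. The theorems thus show that Thm. 1 is tight over the initial states it covers. We do not prove them for the particular choice $m_0=v_0=0$.

## 6 Conclusion

With a constant step-size, RMSProp and Adam maximize the $\ell_\infty$ margin up to a worst-case error of order $\min\{\eta,1-\beta_2\}$. The guarantee holds until $\eta$ reaches order $\sqrt{1-\beta_2}$, where divergence becomes possible. Our results concern the full-batch exponential loss. The logistic loss, stochastic gradients, and lower bounds from zero initial moments remain to be treated.

## A Related Work

The closest work falls into two groups.

- **Implicit bias of Adam.** Zhang et al. (2024) prove convergence to the $\ell_\infty$ margin for linear models with vanishing step-sizes. Gronich & Vardi (2026a) treat smooth homogeneous networks with decaying step-sizes, and Gronich & Vardi (2026b) show that the bias depends on the schedule. Wang et al. (2022) and Fan & Szepesvári (2026) study a fixed positive stability constant, and Baek et al. (2026) study per-sample updates. We know of no earlier matching bounds on the margin for a constant step-size.

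- **Convergence of adaptive methods.** From Vaswani et al. (2026) we take the multiplicative Lipschitz approach, the momentum recursion in Lemma 3, and the Cauchy–Schwarz bound used in Lemma 4. Lemma 1 refines the bound of Xie & Li (2024) on Adam's average update, by making it sharp in the decay rate of $v_t$. A related logarithmic telescoping appears in Défossez et al. (2022). Splitting time at a threshold on the preconditioner, as in Lemma 4, is standard for AdaGrad (Ward et al., 2019). Coordinate-wise curvature bounds were used by Bernstein et al. (2018).

**Other work:** Bock & Weiß (2019) found period-two orbits of Adam on quadratics. Karimireddy et al. (2019) gave convex examples on which sign descent fails. The mechanisms behind Thms. 2 and 3 are related to these, respectively.

## B Properties of the Exponential Loss

*Proof of Prop. 1.* Let $\ell_i:=\frac1ne^{-\langle z_i,\theta\rangle}$, and define $\ell_i'$ likewise at $\theta'$. Then $\nabla f(\theta)=-\sum_i\ell_iz_i$. Pairing $-\nabla f(\theta)$ with a max-margin vector of unit $\ell_\infty$ norm gives (2).

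Since $\|z_i\|_*\le1$, we have $|\ln(\ell_i'/\ell_i)|\le\Delta$, which gives (3). For the same reason,
$$\|\nabla f(\theta')-\nabla f(\theta)\|_*\le\sum_i|\ell_i'-\ell_i|\le(e^\Delta-1)f(\theta),$$
which gives (4).

For (5), the inequality $\ln x\ge2(1-x^{-1/2})$ yields
$$f(\theta)-f(\theta')+\langle\nabla f(\theta'),\theta'-\theta\rangle=\sum_i\Big(\ell_i-\ell_i'+\ell_i'\ln\frac{\ell_i'}{\ell_i}\Big)\ge\sum_i\Big(\sqrt{\ell_i}-\sqrt{\ell_i'}\Big)^2.$$
By Cauchy–Schwarz, $(\sum_i|\ell_i'-\ell_i|)^2$ is at most $4\max\{f(\theta),f(\theta')\}$ times the last sum. ∎

## C Implicit Bias of RMSProp & Adam

We keep $V_t$, $\mu$ and $E_t$ from the proof sketch, abbreviate $s_*:=s(r)\in(0,1]$, and define
$$u_t:=\frac{g_t}{\sqrt{v_t}},\qquad d_t:=\frac{m_t}{\sqrt{v_t}},\qquad P_t:=\sum_j\frac{g_{t,j}^2}{\sqrt{v_{t,j}}},$$
$$\Delta_t:=\eta\|d_t\|_h,\qquad\pi_t:=\frac{\|m_t-g_t\|_*}{f_t},\qquad a:=\eta\sqrt{H/\kappa}.$$
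By Lemma 1 below, $\Delta_t\le a\le\sqrt c$. We take $c$ small enough that $a\le1$ and $\lambda e^a\le(1+\lambda)/2$. For a sequence $x_t$, write $\operatorname{av}(x_t):=\limsup_T\frac1T\sum_{t\le T}x_t$.

*Proof of Thm. 1.*

**Step 1: The potential decreases.** Let $t\ge2$. By (5), $f_{t+1}\le f_t-\eta\langle g_{t+1},d_t\rangle$. Using (4),
$$\langle g_{t+1},d_t\rangle=P_t+\langle m_t-g_t,u_t\rangle+\langle g_{t+1}-g_t,d_t\rangle\ge P_t-f_t\big(\pi_t\|u_t\|_h+2\Delta_t\|d_t\|_h\big).$$
Sum Lemma 2 over the coordinates, and then apply (2) and (4):
$$P_t-\mu(V_t-e^{-r}V_{t-1})\ge s_*\big(\|g_t\|_1-\|g_t-g_{t-1}\|_1\big)\ge s_*f_t\big(\gamma-2\sqrt H\Delta_{t-1}\big).$$
Since $1-\eta s_*\gamma=1-r\le e^{-r}$, these inequalities combine to
$$E_t\le e^{-r}E_{t-1}+e_tf_t,\qquad e_t:=\pi_t\,\eta\|u_t\|_h+2\Delta_t^2+2\bar\eta\sqrt H\,\Delta_{t-1}.\tag{8}$$

**Step 2: The loss is a small part of the potential.** We claim that for all large $t$,
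$$f_t\le Cs_*^2E_{t-1}.\tag{9}$$
If $s_*\ge\frac12$, this follows from $f_t\le E_{t-1}$. Otherwise, (7) gives $\kappa/(\eta\gamma)\le\frac83s_*$. Using (3), Lemma 4 and $\mu\ge2/(3\kappa)$ in turn,
$$f_t\le e^af_{t-1}\le\frac{C\kappa}{\eta\gamma^2}V_{t-1}\le\frac{C\kappa^2}{\eta^2\gamma^2}E_{t-1}\le Cs_*^2E_{t-1}.$$

**Step 3: The decay rate is close to $r$.** Define
$$\rho:=\min\Big\{r,\ \liminf_T\tfrac1T\ln(1/E_T)\Big\}.$$
By (8), $\ln E_t\le\ln E_{t-1}-r+e^re_tf_t/E_{t-1}$. Summing and using (9) gives
$$r-\rho\le Cs_*^2\operatorname{av}(e_t).$$
The sequence $e_t$ is bounded by Lemmas 1 and 3, so $\rho$ is finite.

Since $\sqrt{v_{T,j}}\le E_T/(\eta\mu)$, Lemma 1 applies with this $\rho$ in every coordinate. We also have $\beta_1e^{2\rho}\le\lambda$. Together with Lemma 3, this shows that each of
$$\operatorname{av}(\eta^2\|u_t\|_h^2),\qquad\operatorname{av}(\Delta_t^2),\qquad\operatorname{av}(\pi_t^2),\qquad H\bar\eta^2$$
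is at most $CH\eta^2s(\rho)^2$. By the AM–GM inequality, so is $\operatorname{av}(e_t)$. As $H\eta^2s_*^2=\varepsilon r$, we obtain
$$r-\rho\le C\varepsilon r\,s(\rho)^2.\tag{10}$$
By (6), (10) and $r\le\kappa$, we have $s(\rho)^2-s_*^2\le C\varepsilon\,s(\rho)^2$. For small enough $c$, this and (10) imply
$$s(\rho)\le(1+C\varepsilon)s_*\le2,\qquad\rho\ge(1-C\varepsilon)r.\tag{11}$$

**Step 4: The margin.** Since $\rho\le r=\gamma\bar\eta\le\varepsilon$, we have $\frac{1-\beta_1}{1-\beta_1e^{2\rho}}\le1+C\varepsilon$. Cauchy–Schwarz, Lemma 1 and (11) now give
$$\limsup_t\frac{\|\theta_t\|_\infty}{t}\le\eta\max_j\operatorname{av}(d_{t,j}^2)^{1/2}\le(1+C\varepsilon)\bar\eta.$$
Also, $f_t\le E_{t-1}$ implies $\liminf_t\frac1t\ln(1/f_t)\ge\rho$. After enlarging $C$, for all large $t$,
$$(1-C\varepsilon)\gamma\bar\eta t\le\ln\frac1{nf_t}\le\min_i\langle z_i,\theta_t\rangle\le\gamma\|\theta_t\|_\infty\le(1+C\varepsilon)\gamma\bar\eta t.$$
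Both claims follow from this chain, because $\gamma\varepsilon=H\bar\eta$. ∎

### C.1 Helper Lemmas

We repeatedly use the following fact. If $x_t\ge0$ and $x_{t+1}\le\lambda'x_t+y_t$ with $\lambda'\in[0,1)$, then
$$\sum_{t=t_0}^{t_1}x_t^2\le\frac{1}{(1-\lambda')^2}\Big(x_{t_0}^2+\sum_{t=t_0}^{t_1-1}y_t^2\Big).\tag{12}$$
It follows by summing the convexity bound $x_{t+1}^2\le\lambda'x_t^2+y_t^2/(1-\lambda')$.

**Lemma 1.** Under Assns. 2 and 3, $|u_{t,j}|\le\kappa^{-1/2}$ and $|d_{t,j}|\le\kappa^{-1/2}$. Moreover, if $\rho\le r_{\max}$ and $\limsup_T\frac1T\ln v_{T,j}\le-2\rho$, then
$$\operatorname{av}(u_{t,j}^2)\le s(\rho)^2,\qquad\operatorname{av}(d_{t,j}^2)\le\frac{1-\beta_1}{1-\beta_1e^{2\rho}}\,s(\rho)^2.$$

*Proof.* Drop the index $j$. The argument applies to any scalar sequence $g_t$, so the claims for $u_t$ are the case $\beta_1=0$, $m_0=0$ of those for $d_t$.

Let $\bar v_0:=m_0^2$ and $\bar v_t:=\beta_1\bar v_{t-1}+(1-\beta_1)g_t^2$. By convexity, $m_t^2\le\bar v_t$. Define
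$$q_t:=v_t-\frac{\kappa\bar v_t}{1-\beta_1},\qquad y_t:=1-\frac{q_t}{v_t}\ge0,\qquad\text{so that}\quad d_t^2\le\frac{1-\beta_1}{\kappa}\,y_t.$$
The gradient cancels in the recursion for $q_t$, which reads $q_{t+1}=(\beta_2-\beta_1)v_t+\beta_1q_t$. By Assn. 3, $q_0\ge0$ and $v_1>0$. Hence $y_1\le1$ and $y_t<1$ for $t\ge2$, which proves the first claim.

For $t\ge2$, the recursion gives $\ln(q_{t+1}/q_t)=\psi(y_t)$, where
$$\psi(y):=\ln\frac{\beta_2-\beta_1y}{1-y}=\ln\beta_2+\sum_{k\ge1}\frac{1-(\beta_1/\beta_2)^k}{k}\,y^k.$$
This is a convex increasing bijection from $[0,1)$ onto $[\ln\beta_2,\infty)$. By Jensen's inequality and $q_{T+1}\le v_{T+1}$,
$$\psi\Big(\frac1{T-1}\sum_{t=2}^Ty_t\Big)\le\frac{\ln(v_{T+1}/q_2)}{T-1}.$$
Therefore $\operatorname{av}(y_t)\le\psi^{-1}(-2\rho)=\dfrac{1-\beta_2e^{2\rho}}{1-\beta_1e^{2\rho}}$, which is the second claim. ∎

**Lemma 2.** Under Assns. 1–3, in each coordinate and for $t\ge2$,
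$$\frac{g_t^2}{\sqrt{v_t}}\ge s_*\min\{|g_t|,|g_{t-1}|\}+\mu\big(\sqrt{v_t}-e^{-r}\sqrt{v_{t-1}}\big).$$

*Proof.* Let $Q:=g_t^2/\sqrt{v_t}-s_*|g_t|-\mu(\sqrt{v_t}-e^{-r}\sqrt{v_{t-1}})$. Define $\varphi,\varphi_0\in[0,\pi/2]$ by
$$(\cos\varphi,\sin\varphi)=\frac{(\sqrt{\beta_2v_{t-1}},\ \sqrt\kappa\,|g_t|)}{\sqrt{v_t}},\qquad(\cos\varphi_0,\sin\varphi_0)=(\sqrt{\beta_2}\,e^r,\ \sqrt\kappa\,s_*).$$
Since $\cos^2\varphi_0-\sin^2\varphi=\cos(\varphi+\varphi_0)\cos(\varphi-\varphi_0)$,
$$\frac{\kappa Q}{\sqrt{v_t}}=\sin^2\varphi-\cos^2\varphi_0+\cos(\varphi+\varphi_0)=\cos(\varphi+\varphi_0)\,\big[1-\cos(\varphi-\varphi_0)\big].$$
The bracket lies in $[0,1]$. If $\cos(\varphi+\varphi_0)\ge0$, then $Q\ge0$ and we are done. Otherwise,
$$Q\ge\frac{\sqrt{v_t}}{\kappa}\cos(\varphi+\varphi_0)=\frac{\beta_2e^r}{\kappa}\sqrt{v_{t-1}}-s_*|g_t|\ge s_*\big(|g_{t-1}|-|g_t|\big).$$
The last step uses $v_{t-1}\ge\kappa g_{t-1}^2$ and $\beta_2/\sqrt\kappa\ge1\ge s_*$. ∎

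**Lemma 3.** Under the hypotheses of Thm. 1, $\operatorname{av}(\pi_t^2)\le C\operatorname{av}(\Delta_t^2)$, and there is a $T_0$ such that $\pi_t\le Ca$ for all $t\ge T_0$.

*Proof.* The update (1) gives
$$m_{t+1}-g_{t+1}=\beta_1\big[(m_t-g_t)-(g_{t+1}-g_t)\big].\tag{13}$$
Take norms, divide by $f_{t+1}$, and apply (3) and (4) with $\theta=\theta_{t+1}$. This gives $\pi_{t+1}\le\frac{1+\lambda}2\pi_t+2\Delta_t$. The claims follow from (12) and from $\Delta_t\le a$. ∎

**Lemma 4.** Under the hypotheses of Thm. 1, $f_t\le\dfrac{C\kappa}{\eta\gamma^2}V_t$ for all large $t$.

*Proof.* Rescale by $w_t:=\beta_2^{-t/2}$, and set
$$\hat f_t:=w_tf_t,\quad\hat g_t:=w_tg_t,\quad b_t:=w_t\sqrt{v_t},\quad\sigma_t:=w_t(g_{t+1}-g_t),\quad p_t:=w_t(m_t-g_t).$$
Then $b_t^2=b_{t-1}^2+\kappa\hat g_t^2$, so $b_t$ is non-decreasing in every coordinate.

Fix $T_0\le t_0<t_1$ and let $M:=\max_{t_0\le t\le t_1}\hat f_t$. We first prove that
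$$\sum_{t=t_0}^{t_1-1}\Big(\sqrt{\beta_2}\,\hat f_{t+1}-\hat f_t+\frac\eta2w_tP_t\Big)\le\frac M4.\tag{14}$$
Apply (5) to $(\theta_t,\theta_{t+1})$, multiply by $w_t$, and use $w_t\max\{f_t,f_{t+1}\}\le M$. The left side of (14) is then at most
$$\sum_j\Big(\eta\sum_{t=t_0}^{t_1-1}X_{t,j}-\frac{\Sigma_j}{4Mh_j}\Big),\quad\text{where}\quad X_t:=\frac{\hat g_t^2}{2b_t}-(\hat g_t+\sigma_t)d_t,\quad\Sigma_j:=\sum_{t=t_0}^{t_1-1}\sigma_{t,j}^2.$$
Fix a coordinate and drop its index. We split the times $t_0\le t<t_1$ at the threshold $K:=8\eta Mh/(1-\lambda)^2$.

**Case 1: Times with $b_t\ge K$.** We have $d_t=(\hat g_t+p_t)/b_t$ and the identity
$$2(\hat g+\sigma)(\hat g+p)=\hat g^2-\sigma^2-p^2+(\hat g+\sigma+p)^2.$$
Hence $X_t\le(\sigma_t^2+p_t^2)/(2K)$. By (13), $|p_{t+1}|\le\lambda|p_t|+|\sigma_t|$ at all times. Using (12), these times contribute at most
$$\frac{\eta}{2K}\cdot\frac{2\Sigma+p_{t_0}^2}{(1-\lambda)^2}\le\frac{\Sigma+p_{t_0}^2}{8Mh}$$
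to $\eta\sum_tX_t$.

**Case 2: Times with $b_t<K$.** If there are any, they form an interval $[t_0,\tau]$. Since $\kappa\hat g_t^2/b_t\le2(b_t-b_{t-1})$,
$$\sum_{t=t_0}^\tau\frac{\hat g_t^2}{b_t}\le\frac{2K}\kappa.$$
The sequence $x_t:=\sqrt{b_t}\,|d_t|$ satisfies $x_{t+1}\le\lambda x_t+|\hat g_{t+1}|/\sqrt{b_{t+1}}$ and $x_{t_0}^2\le K/\kappa$. So (12) gives $\sum_{t=t_0}^\tau b_td_t^2\le CK/\kappa$.

For $t<\tau$, we use $|\hat g_t+\sigma_t|\le|\hat g_{t+1}|$ and $d_t^2\le1/\kappa$ to get
$$2|(\hat g_t+\sigma_t)d_t|\le\frac{\hat g_{t+1}^2}{b_{t+1}}+b_{t+1}d_t^2\le\frac{\hat g_{t+1}^2}{b_{t+1}}+b_td_t^2+\frac{b_{t+1}-b_t}{\kappa}.$$
These terms sum to at most $CK/\kappa$. For $t=\tau$, we have $|\hat g_\tau d_\tau|=b_\tau|u_\tau d_\tau|\le K/\kappa$ and
$$\eta|\sigma_\tau d_\tau|\le\frac{\Sigma}{8Mh}+\frac{2\eta^2Mh}{\kappa}.$$
In total, these times contribute at most $\Sigma/(8Mh)+C\eta^2Mh/\kappa$ to $\eta\sum_tX_t$.

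Add the two cases and sum over the coordinates. The terms in $\Sigma_j$ cancel, which leaves $\|p_{t_0}\|_*^2/(8M)+Ca^2M$. By Lemma 3, $\|p_{t_0}\|_*=\pi_{t_0}\hat f_{t_0}\le CaM$. Since $a^2\le c$, (14) holds for small enough $c$.

Now call a time $t$ *high* if $\eta\gamma^2f_t>4\kappa V_t$. By Cauchy–Schwarz and (2), $P_t\ge\|g_t\|_1^2/V_t\ge\gamma^2f_t^2/V_t$. Thus $\frac\eta2P_t\ge2\kappa f_t$ at high times. If $t_0,\dots,t_1-1$ are all high, then (14) and $1-\sqrt{\beta_2}\le\kappa$ give
$$\sqrt{\beta_2}\,(\hat f_{t_1}-\hat f_{t_0})+\kappa\sum_{t=t_0}^{t_1-1}\hat f_t\le\frac M4.$$
Applying this with $t_1$ replaced by a time at which $M$ is attained shows that $M\le2\hat f_{t_0}$. Consequently, $\kappa\sum_{t=t_0}^{t_1-1}\hat f_t\le2\hat f_{t_0}$.

At high times, $\hat f_t\ge4\kappa w_1V_1/(\eta\gamma^2)>0$. So every run of consecutive high times is finite. Every sufficiently late high time $t$ therefore lies in a run that starts at some $t_0>T_0$, with $t_0-1$ not high. By (3) and the monotonicity of $w_tV_t$,
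$$\hat f_t\le2\hat f_{t_0}\le C\hat f_{t_0-1}\le\frac{C\kappa}{\eta\gamma^2}w_{t_0-1}V_{t_0-1}\le\frac{C\kappa}{\eta\gamma^2}w_tV_t.$$
At times that are not high, the claim holds by definition. ∎

## D Lower-Bounds

Both proofs construct a sequence $(\theta_t)_{t\in\mathbb Z}$ and set
$$m_t:=(1-\beta_1)\sum_{k\ge0}\beta_1^kg_{t-k},\qquad v_t:=\kappa\sum_{k\ge0}\beta_2^kg_{t-k}^2.\tag{15}$$
When the series converge, these satisfy the moment recursions in (1). Cauchy–Schwarz and $\beta_1\le\beta_2$ give $\kappa m_0^2\le(1-\beta_1)v_0$. In both constructions $v_t>0$, so Assn. 3 holds. It remains to verify the update of $\theta_t$.

*Proof of Thm. 2.* Let $\xi:=\beta_1/\sqrt{\beta_2}\le\lambda$. For $\rho\in[0,r_{\max}]$, let $y:=\beta_2e^{2\rho}\in[2/3,1]$, so that $\beta_1e^\rho=\xi\sqrt y$. Define
$$\nu:=\frac{\eta(1-\beta_1)s(\rho)}{1-\xi\sqrt y},\qquad\omega:=\frac{(1+\xi)\sqrt{1+y}}{2(1+\xi\sqrt y)},\qquad\alpha:=\frac{1-\xi}{1+\xi}\,\nu\omega,\qquad\zeta:=\tanh\alpha.$$
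These are continuous in $\rho$, and $\frac12\le\omega\le\frac12\sqrt{1+1/y}\le\frac45$. We have $\nu>0$ at $\rho=0$ and $\nu=0$ at $\rho=r_{\max}$. By the intermediate value theorem, we can fix $\rho\in(0,r_{\max})$ with
$$\rho=\nu(1+2\zeta\omega).\tag{16}$$
For this choice, $0<\zeta\le\alpha\le\nu\le\rho\le\frac13$.

**The data.** Take $z_\pm:=(1,\ \zeta\pm1,\ \zeta\mp1)$. The average of the two points has $\ell_1$ norm $1+2\zeta$, and $(1,1,1)$ attains this margin. Hence $\gamma=1+2\zeta\in[1,2]$. Since $\|z_\pm\|_2^2\le4$, we may take $H=12$. For $\theta=(\theta^{(1)},\theta^{(2)},\theta^{(3)})$ and $x:=\theta^{(2)}-\theta^{(3)}$,
$$f(\theta)=e^{-\theta^{(1)}-\zeta(\theta^{(2)}+\theta^{(3)})}\cosh x,\qquad-\nabla f(\theta)=f(\theta)\,(1,\ \zeta-\tanh x,\ \zeta+\tanh x).$$

**The trajectory.** Let
$$\theta_t:=t\nu\,(1,\omega,\omega)+(-1)^t\tfrac\alpha2\,(0,1,-1).$$
By (16), $f_t=e^{-\rho t}\cosh\alpha$. For even $t$,
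$$-g_t=f_t\,(1,0,2\zeta),\qquad\theta_{t+1}-\theta_t=(\nu,\ \nu\omega-\alpha,\ \nu\omega+\alpha).$$
For odd $t$, the last two coordinates are exchanged. The series (15) are geometric and converge because $y<1$. We compute Adam's step $-\eta m_t/\sqrt{v_t}$ for even $t$; the odd case is symmetric.

- In coordinate 1, $-m_t=\frac{(1-\beta_1)f_t}{1-\xi\sqrt y}$ and $v_t=\frac{\kappa f_t^2}{1-y}$. The step is $\nu$.
- In coordinate 3, $-m_t=\frac{(1-\beta_1)|g_t|}{1-\xi^2y}$ and $v_t=\frac{\kappa g_t^2}{1-y^2}$. The step is $\nu\frac{\sqrt{1+y}}{1+\xi\sqrt y}=\frac{2\nu\omega}{1+\xi}=\nu\omega+\alpha$.
- In coordinate 2, the gradient vanishes, so the step is $\xi$ times the previous one. It equals $\frac{2\xi\nu\omega}{1+\xi}=\nu\omega-\alpha$.

Hence $(\theta_t)$ is a trajectory of (1).

**The gap.** The direction converges to $(1,\omega,\omega)$, whose margin is $1+2\zeta\omega$. Since $\zeta\ge\alpha/2\ge(1-\lambda)\nu/8$, the gap is
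$$2\zeta(1-\omega)\ge\frac{(1-\lambda)\nu}{20}.$$
By (7), either $\nu\ge\eta s(\rho)\ge\eta/2$, or $\nu\ge\rho/2\ge\kappa/6$. The claim follows. ∎

*Proof of Thm. 3.* The average of the $z_i$ has $\ell_1$ norm 1, and $\mathbf 1:=(1,1,1)$ has margin 1. Hence $\gamma=1$. Let $L:=\eta(1-\beta_1)/\sqrt\kappa$, and let $S(x_1,x_2,x_3):=(x_3,x_1,x_2)$. The loss satisfies $f(S\theta)=f(\theta)$ and $f(\theta+x\mathbf 1)=e^{-x}f(\theta)$.

For $\delta\in\mathbb R^3$ with coordinate mean $\bar\delta$, let $\vartheta$ be the unique vector orthogonal to $\mathbf 1$ with $(S-I)\vartheta=\delta-\bar\delta\mathbf 1$. Define
$$\theta_t:=L\,(S^t\vartheta+t\bar\delta\mathbf 1).$$
By the two symmetries,
$$\theta_{t+1}-\theta_t=LS^t\delta,\qquad f_t=e^{-L\bar\delta t}f_0,\qquad g_t=e^{-L\bar\delta t}S^tg_0.$$

At $\delta^\circ:=(1,-1,-1)$, we have $\bar\delta=-\frac13$ and $\vartheta=(-\frac23,0,\frac23)$. By continuity, there is a closed cube $\mathcal K$ centred at $\delta^\circ$, independent of all parameters, on which
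$$\bar\delta\le-\tfrac14,\qquad\vartheta_1\le\min\{\vartheta_2,\vartheta_3\}-\tfrac12.$$
Since $\langle z_i,\theta_0\rangle=4L\vartheta_i$, the first point dominates the loss at $\theta_0$. So as $L\to\infty$, uniformly on $\mathcal K$,
$$-\frac{g_0}{f_0}\to z_1,\qquad\sum_{k\ge1}\frac{\|g_{-k}\|_\infty}{f_0}\le3\sum_{k\ge1}e^{-kL/4}\to0.$$

With the moments (15), Adam's step at time $t$ is $LS^t\Phi(\delta)$, where
$$\Phi(\delta):=\frac{-\sum_{k\ge0}\beta_1^kg_{-k}}{\sqrt{\sum_{k\ge0}\beta_2^kg_{-k}^2}}.$$
The limits above show that $\Phi(\delta)\to\operatorname{sign}(z_1)=\delta^\circ$, uniformly in $\delta\in\mathcal K$ and $\beta_1,\beta_2\in[0,1]$. Thus there is an absolute constant $L_0$ such that, for $L\ge L_0$, $\Phi$ maps $\mathcal K$ continuously into itself.

By Brouwer's theorem, $\Phi$ has a fixed point, and the corresponding sequence is a trajectory of (1). Along it, $f_t\ge e^{Lt/4}f_0\to\infty$ and $\theta_t/\|\theta_t\|_\infty\to-\mathbf 1$, whose margin is $-1$. ∎
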